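# Private Asynchronous Federated Learning: The Price of Keeping Every Slot Busy

Claude

*Autonomous unpublished manuscript*

## Abstract

Buffered asynchronous federated learning keeps $M$ clients training at once and adds noise inside a trusted aggregator. We study its user-level privacy when a client's presence and running time are private, each client checks in once, and clients that are turned away do not wait. In this model, we show that the scheduler itself limits privacy. If finished clients are replaced immediately, then every $(\epsilon,\delta)$-private learner with $\epsilon\le1$ and $\delta\le\epsilon/\sqrt d$ has worst-case excess risk $\Omega(\min\{1,\sqrt d/(\epsilon\sqrt{nM})\})$ after $n$ client trips in dimension $d$. This holds even if all clients are equally fast and only the final model is released. We then propose FedSlack, which turns clients away only when all but $O(\log^2(H/\delta)/\epsilon)$ slots are busy, where $H$ is the time horizon. When $M$ exceeds this slack, a completed run has excess risk $\tilde O(\sqrt{M/n}+\sqrt d/(\epsilon n))$ for i.i.d. convex Lipschitz losses and any buffer size up to $M$. It needs one subgradient per client, no smoothness and no bound on staleness, and running times may depend on the data. In sufficiently high dimension, this rate is optimal up to logarithms among one-subgradient protocols given the same training time.

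## 1 Introduction

Nguyen et al. (2022) introduced FedBuff to obtain two things at once: the throughput of asynchronous federated learning (FL), and the accuracy of differential privacy (DP) with a trusted aggregator. Their convergence theorem covers training without privacy, and their private variant is evaluated experimentally. We ask whether both goals can be met, and at what cost. There are two obstacles.

**Challenge 1: Timing.** FedBuff takes its privacy mechanism from DP-FTRL (Kairouz et al., 2021), whose analysis fixes the sequence of participants. In an asynchronous system, that sequence depends on the clients. The moment one client finishes determines who takes its slot, and hence who takes the slot after that. Removing one client can change the participants for the rest of training.

**Challenge 2: Accuracy.** With direct access to $n$ samples, the optimal private excess risk for convex Lipschitz losses is $\tilde\Theta(1/\sqrt n+\sqrt d/(\epsilon n))$ (Bassily et al., 2019). An asynchronous server sees each client once, receives stale updates, and must publish the models that clients train on. Even without staleness, the guarantee for DP-FTRL is $\tilde O(d^{1/4}/\sqrt{\epsilon n})$. Choquette-Choo et al. (2024) leave open whether one pass can attain the optimal rate without smoothness.

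**Our proposal: FedSlack.** FedSlack keeps the secure buffer and tree aggregation. It admits clients according to a noisy count of busy slots, and it flushes the buffer after $K$ admissions instead of $K$ arrivals. The server uses the noisy tree sums to set the *velocity* of the model, whereas DP-FTRL uses them to set its position.

**Contributions.** All results concern the timing model of Section 2.

- We show that one client can change FedBuff's sum of updates by $2n/M$ times the clipping norm (Proposition 1). No other mechanism restores the central rate. Under immediate replacement, the privacy error of every learner is at least of order $\sqrt{n/M}$ times the central one, unless it is already constant (Theorem 3).
- We prove that FedSlack protects a client's presence, data and running time, with every model and admission decision made public (Theorem 1). It gives up polylogarithmically many slots for constant $\epsilon$, and logarithmically many are necessary (Theorem 4).
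- For i.i.d. convex Lipschitz losses, we prove that the costs of asynchrony and privacy add, even under unbounded and data-dependent delays (Theorem 2).
- We give matching lower bounds, up to logarithms, for equally fast clients. The privacy term is optimal for small $\delta$. The concurrency term is optimal for one-subgradient protocols in high dimension (Theorem 4).

## 2 Background

**Asynchronous FL.** Time is divided into ticks $k=1,\dots,H$, with at most one check-in per tick. A *population* is a sequence $(z_1,\dots,z_H)$. Each $z_k$ is either $\bot$, meaning that nobody checks in, or a client record $(f_k,\ell_k)$. A record consists of a loss $f_k:\mathbb R^d\to\mathbb R$ and an integer duration $\ell_k\ge1$.

At tick $k$, before seeing $z_k$, the protocol opens or closes a *gate*. A client that finds the gate open is admitted and downloads the current model. Its update arrives at the start of tick $k+\ell_k$. A client that finds the gate closed leaves unobserved. The number of busy slots is

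$$O_k=\#\{j<k:\ \text{a client was admitted at tick }j\text{ and }j+\ell_j>k\}.$$

A protocol has *concurrency* $M$ if it opens the gate only when $O_k<M$. It is *greedy* if it opens the gate exactly when $O_k<M$. Greedy admission is our formalization of FedBuff's immediate replacement of finished clients under dynamic availability.

**Differential Privacy.** Admissions and uploads are handled by a trusted aggregator. The *transcript* consists of the gate decisions, the published models with their times, and the final output $\hat w$. A client's view is determined by the transcript and its own record. The observer does not see the protected client's own network traffic.

**Definition 1.** Two populations are adjacent if they differ at one tick. A protocol is $(\epsilon,\delta)$-private if, for all adjacent $X,X'$ and all events $E$,

$$\Pr[\mathrm{transcript}(X)\in E]\le e^\epsilon\Pr[\mathrm{transcript}(X')\in E]+\delta .$$

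This covers adding or removing a client, which is the adjacency adopted by Nguyen et al. It also covers changing a client's data and duration. Throughout, $0<\epsilon\le1$ and $0<\delta<1/2$.

We use one fact from Bun and Steinke (2016). If the Rényi divergence of every order $\alpha>1$ between outputs on adjacent inputs is at most $\alpha\rho$, then the mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$. The hypothesis is called $\rho$-zCDP.

**Tree Aggregation.** The tree mechanism (Dwork et al., 2010; Chan et al., 2011) adds independent Gaussian noise to the sum over each dyadic block of a stream. A prefix sum is assembled from at most one block per level.

## 3 FedSlack: Buffered Asynchronous Aggregation with Private Admission

Let $W\subset\mathbb R^d$ be closed and convex with diameter at most $D$, and let $\mathcal P$ be a distribution over client losses. The objective is

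$$F^*=\min_{w\in W}F(w),\qquad F(w)=\mathbb E_{f\sim\mathcal P}f(w).$$

The protocol takes a budget of $n\ge2$ admissions, a concurrency $M$, a buffer size $K$ and a Lipschitz constant $G$. Put $L=2G$, $\tau=\max\{1,M/K\}$, $J_n=\lceil\log_2n\rceil$, $J_H=\lfloor\log_2H\rfloor+1$, and

$$\rho=\frac{\epsilon^2}{8\ln(2/\delta)},\qquad \sigma^2=\frac{4J_nL^2}{\rho K^2},\qquad \Gamma=2J_H\sqrt{\frac{2\ln(16H/\delta)}{\rho}} .$$

Thus $\Gamma=O(\log^2(H/\delta)/\epsilon)$.

A client with loss $f$ that downloads $x$ returns one subgradient of $f+G\,\mathrm{dist}(\cdot,W)$ at $x$. The aggregator clips this update to norm $L$.

> **Algorithm 1: FedSlack-aggregator (one server step)**
>
> 1. At each tick $k$, add all arriving updates to the buffer.
> 2. Estimate $O_k$ by tree aggregation of the increments $O_k-O_{k-1}$. Use one tree over all $H$ ticks, with node variance $4J_H/\rho$. Clamp the total noise of the estimate to $[-\Gamma,\Gamma]$, and call the result $\hat O_k$.
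> 3. Open the gate if and only if $\hat O_k+\Gamma<M$.
> 4. End the step after its $K$-th open tick. Let $u$ be the buffer sum divided by $K$, and empty the buffer.

The number of updates in a buffer may vary. Neither this number nor $u$ is released.

Steps are grouped into epochs of length $N=2^J\ge\max\{4,\tau\}$, and are indexed $t=0,\dots,N-1$ within an epoch. Let $I_j(t)$ be the dyadic block of length $2^j$ containing $t$, for levels $0\le j\le J$. Write $u(I)=\sum_{t\in I}u_t$. When a block $I$ of level below $J$ ends, the aggregator releases

$$Y_I=u(I)+\mathcal N(0,\sigma^2\mathrm{Id}).$$

The server uses the nonnegative weights

$$a_0^2=4\tau,\qquad a_1^2=\dots=a_{J-1}^2=\frac1{J-1},\qquad a_J^2=1,\qquad c_j=\sum_{i=j+1}^Ja_i^2\le2,$$

and the parameters

$$s^2=4J\sigma^2,\qquad \Phi=4J_n^2\sigma^2d+N\tau L^2,\qquad \eta=\frac{D}{N\sqrt\Phi}.$$

> **Algorithm 2: FedSlack-server**
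>
> Start from any $w\in W$. Let $N$ be the least power of two with $N\ge\max\{4,\tau\}$, and let $c_\star=3400$. While $2c_\star NK\le n$, run $c_\star$ epochs of length $N$ and then double $N$. Output $\hat w=w$.
>
> *One epoch:*
>
> 1. Set $x_{-1}=w+\mathcal N(0,\eta^2s^2\mathrm{Id})$.
> 2. For $t=0,\dots,N-1$:
>    - Consider each block $I$ that starts at $t$, and let $j$ be its level. If $I$ is a right child with left sibling $I^-$, set $B_I=c_jY_{I^-}+\mathcal N(0,(a_j^2s^2-c_j^2\sigma^2)\mathrm{Id})$. Otherwise set $B_I=\mathcal N(0,a_j^2s^2\mathrm{Id})$.
>    - Set $m_t=\sum_{j=0}^JB_{I_j(t)}$ and draw $\omega_t\sim\mathrm{Exp}(1)$.
>    - Publish $x_t=x_{t-1}-\eta\,\omega_tm_t$ and run one step of Algorithm 1.
> 3. Replace $w$ by the projection of $\frac1N\sum_{t=0}^{N-1}x_t$ onto $W$.

All draws are independent. The variances are nonnegative because $a_j^2s^2\ge4\sigma^2$. The gate opens at most $n$ times, and the server stores $O(\log n)$ vectors. Late updates enter the current buffer at full weight, even if they were started in an earlier epoch.

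## 4 Privacy and Convergence Analysis

**Notation.** The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(nH/\delta)$. A run *finishes* if Algorithm 2 produces its output within $H$ ticks.

**Theorem 1.** *Let $M>2\Gamma$. For arbitrary losses and durations, FedSlack is $(\epsilon,\delta)$-private and has concurrency $M$. While it runs, it closes the gate only when $O_k\ge M-2\Gamma$. Consequently, it runs for at most*

$$n+\frac1{M-2\Gamma}\sum_{k\text{ admitted}}\ell_k\quad\text{ticks.}$$

The proof is in Appendix A. The accuracy guarantee uses two assumptions.

**Assumption 1.** (Convex Lipschitz losses) Every loss is convex and $G$-Lipschitz on $\mathbb R^d$, subgradients are selected measurably, and $F$ is finite.

**Assumption 2.** (Fresh clients) No tick is empty. Each $f_k$ has law $\mathcal P$ and is independent of $z_1,\dots,z_{k-1}$. The population is independent of the protocol's randomness.

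**Remark.** The duration $\ell_k$ may depend arbitrarily on $f_k$ and on earlier records. We do not assume that staleness is bounded, or that a buffer contains a representative sample of clients.

**Theorem 2.** *Let $M>2\Gamma$. Under Assumptions 1 and 2, FedSlack satisfies*

$$\mathbb E\big[(F(\hat w)-F^*)\mathbf 1\{\text{the run finishes}\}\big]\le C\,GD\left(\sqrt{\frac{\max\{M,K\}}n}+\frac{\sqrt{d\log(2/\delta)}\,\log^{3/2}n}{\epsilon n}\right).$$

The proof is in Appendix B. To compare protocols at equal training time, we use the *equal-speed setting*: every duration equals $\Lambda>M$, and $H=R\Lambda$ for an integer $R\ge1$. A protocol with concurrency $M$ can then admit at most $n=MR$ clients.

**Corollary 1.** *In the equal-speed setting, let $M\ge4\Gamma$ and $K\le M$, and let Assumptions 1 and 2 hold. FedSlack with budget $\lfloor n/3\rfloor$ always finishes, and*

$$\mathbb EF(\hat w)-F^*=\tilde O\left(GD\Big(\sqrt{\frac Mn}+\frac{\sqrt d}{\epsilon n}\Big)\right).$$

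Indeed, Theorem 1 bounds the running time by $(n/3)(1+2\Lambda/M)\le H$.

**Effect of concurrency.** Concurrency does not enter the privacy term. As long as $M\le d/(\epsilon^2n)$, asynchrony costs no more than privacy already does.

**Effect of buffer size.** Every $K\le M$ gives the same bound. A smaller buffer publishes more models, but the privacy term is unchanged.

**The sequential case.** Suppose all durations are fixed at $1$ and only losses are private. The gate can then stay open, and the proofs apply with $M=K=1$. Under Assumption 1, this gives the central-model rate up to logarithms in one pass without smoothness.

**Idea of the proof.** The velocity $m_t$ is a weighted sum of $J+1$ accumulators. Each starts as Gaussian noise and collects gradients during one dyadic block. The loss plus the squared norms of the accumulators behaves like an energy that is nearly conserved in expectation. The updates also preserve volume. The noise can therefore transfer energy into the loss only by increasing the entropy of the model, and this entropy can grow by only about $d\log N$. Staleness shifts the shortest-lived accumulator by a bounded amount, which costs a little energy and loses no entropy.

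## 5 Lower Bounds

Fix the durations. The *lane* of tick $j$ is the sequence $j,\ j+\ell_j,\dots$ obtained by iterating $k\mapsto k+\ell_k$ within the horizon. Call the durations *separated* if $H>M$ and the lanes of $1,\dots,M+1$ are pairwise disjoint.

Equal durations $\Lambda>M$ are separated. Independent random durations rarely collide when ticks are fine. If no value has probability above $p$, a union bound shows that the first $m$ lane points generated are distinct with probability at least $1-m^2p$.

We first consider FedBuff itself, with one gradient per client and no staleness scaling.

**Proposition 1.** *In the equal-speed setting with greedy admission, there are adjacent populations of linear $G$-Lipschitz losses whose $n$ updates sum to $+(n/M)Ge_1$ and $-(n/M)Ge_1$. If this sum is released with noise $\mathcal N(0,v\,\mathrm{Id})$, a sign test identifies the population with error at most $\exp(-n^2G^2/(2M^2v))$.*

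A tree with $J$ levels, calibrated to $\rho$-zCDP for a fixed sequence of participants, has $v\le J^2G^2/(2\rho)$. The error of the test is then at most $\exp(-\rho n^2/(MJ)^2)$. The DP-FTRL guarantee for a fixed sequence remains valid, but it does not imply privacy for adding or removing a client.

The next theorem shows that changing the noise or the optimizer cannot recover the central rate. From here on, $W$ is the ball of diameter $D$ centered at the origin.

**Theorem 3.** *Fix separated durations, and let $n$ be the number of clients that greedy admission accepts when no tick is empty. Consider any learner that is given the full records and admission times of the admitted clients. Suppose that its output $\hat w\in W$ alone is $(\epsilon,\delta)$-DP as a function of the population, with $\delta\le\epsilon/\sqrt d$. Then, for i.i.d. losses from some distribution over linear $G$-Lipschitz functions,*

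$$\mathbb EF(\hat w)-F^*\ge c\,GD\min\left\{1,\frac{\sqrt d}{\epsilon\sqrt{nM}}\right\}.$$

This separates greedy protocols from FedSlack when $d$ lies well between $(\epsilon M)^2$ and $(\epsilon n)^2$. For example, take $d=\lceil\epsilon^2nM\rceil$ in the setting of Corollary 1. Every private greedy learner has excess risk $\Omega(GD)$, while FedSlack reaches $\tilde O(GD\sqrt{M/n})$ in the same time.

**Theorem 4.** *Consider protocols with concurrency $M$.*

*(a) In the equal-speed setting, every $(\epsilon,\delta)$-private protocol with $\delta\le\epsilon/(H\sqrt d)$ has expected excess risk at least $c\,GD\min\{1,\sqrt d/(\epsilon n)\}$ on some instance satisfying Assumptions 1 and 2.*

*(b) In the equal-speed setting, suppose each client reports a value and a subgradient at one point chosen at its admission. If $d\ge CR^3\ln(2n)$, then every protocol, private or not, has expected excess risk at least $c\,GD\sqrt{M/n}$ on some such instance.*

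*(c) Let $H>M$ and let $0\le\Gamma'<M$ be an integer. Suppose that during its first $M+1$ ticks, on every population, an $(\epsilon,\delta)$-private protocol closes the gate only when $O_k\ge M-\Gamma'$. Then $\Gamma'\ge\epsilon^{-1}\ln(\epsilon/\delta)-1$.*

The proofs are in Appendix C.

## 6 Related Work

**Privacy of participation and timing.** Chan et al. (2026) and Andersson et al. (2026) study streams in which inserting a record shifts all later positions, and they design mechanisms for that adjacency. In their models, the later records stay the same. Under greedy admission the later records are replaced, which is the source of Theorem 3. Angel et al. (2020) study leakage through resource allocators and its conflict with full utilization; Theorem 4(c) is in that spirit. Our gate uses the billboard idea of Hsu et al. (2014).

**Private convex optimization.** Feldman et al. (2020) obtain the optimal rate in one pass for smooth losses with hidden iterates. Zhang et al. (2022) and Choquette-Choo et al. (2024) use tree aggregation of gradient differences, which also requires smoothness. For nonsmooth losses, Carmon et al. (2023) need nearly linearly many gradients only in low dimension. These works do not treat asynchronous clients.

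Menart and Nikolov (2025, Theorem 1) state that, in high dimension, an optimizer receiving only zCDP summaries of gradient batches needs $\Omega(\sqrt d/\alpha^2)$ gradients for error $\alpha$. As we read their model, our sequential case fits it if each tree node is recomputed as one batch. It then uses $\tilde O(1/\alpha^2+\sqrt d/\alpha)$ gradients, so the two statements conflict.

We have not traced this discrepancy through their proof. However, the hard function they outline, $\max\{\max_k|\langle w,X_k\rangle-\alpha|,\|\Pi_Vw\|\}$, appears easier than their bound. One batch of $O(\sqrt d/\alpha)$ small random queries estimates $\alpha\sum_kX_k$ up to isotropic noise of constant norm. A further $O(\log(1/\alpha))$ batches of size $O(\sqrt d)$ remove the component in $V$. This observation is informal, and our proofs do not use it.

**Asynchronous stochastic optimization.** Mishchenko et al. (2022) and Koloskova et al. (2022) replace maximum staleness by concurrency in nonprivate analyses. We borrow their device of crediting a gradient at the time it is dispatched.

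**Proof techniques.** The exponential step length is from Zhang and Cutkosky (2024). Volume-preserving updates with refreshed Gaussian momenta come from Hamiltonian Monte Carlo (Duane et al., 1987). Our entropy argument parallels microscopic derivations of the second law of thermodynamics (Jarzynski, 1999). The lower bounds use the fingerprinting identity of Steinke and Ullman (2017) and the construction of Nemirovski (1994). Theorem 3 is a reduction to user-level estimation, whose rates were studied by Levy et al. (2021).

## 7 Conclusions

When participation and timing are private and rejected clients do not wait, replacing every finished client at once costs a polynomial factor in the privacy error. A polylogarithmic reserve of slots removes this factor. For convex Lipschitz losses, asynchronous training then has the privacy error of the central model up to logarithms, plus a concurrency term that high-dimensional one-subgradient protocols also pay without privacy.

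Our constants are large and unoptimized, and we make no empirical claim. We have not determined whether Theorem 3 is tight. Repeated participation, and the extent to which local steps can reduce the concurrency term, also remain open here.

# Appendix

## A Proof of Privacy and Utilization

**Utilization.** Clamping gives $|\hat O_k-O_k|\le\Gamma$. An open gate therefore implies $O_k<M$, and a closed gate implies $O_k\ge M-2\Gamma$. There are at most $n$ open ticks. Since $\sum_kO_k$ is at most the total duration of the admitted clients, the bound on closed ticks follows.

**Privacy without clamping.** Consider an idealized protocol that omits the clamping. Let it publish every noisy node of both kinds of tree, together with the server's own random draws. Fix two populations that differ at tick $k^*$, and fix a sequence of published values.

These values determine the gate decisions, the step boundaries and the models. Every client other than the one at $k^*$ therefore contributes identically to every node under the two populations.

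If admitted, the client at $k^*$ contributes $+1$ to the increment at tick $k^*+1$ and $-1$ to the increment at tick $k^*+\ell_{k^*}$. Adding, removing or replacing it thus makes at most two unit changes to the increments. Each increment lies in at most $J_H$ nodes, so the vectors of counter node means differ in norm by at most $2\sqrt{J_H}$.

Similarly, there are at most two changes of norm at most $L/K$ to the vectors $u_t$. The means of the $Y_I$, over all epochs, therefore differ in norm by at most $2\sqrt{J_n}L/K$.

Let $\Delta_i$ be the difference of conditional means at the $i$-th release, and let $\sigma_i^2$ be its variance. Along every sequence of published values,

$$\sum_i\frac{\|\Delta_i\|^2}{2\sigma_i^2}\le\frac{4J_H}{8J_H/\rho}+\frac{4J_nL^2/K^2}{2\sigma^2}=\rho .$$

Let $\lambda_i$ be the conditional likelihood ratio of the $i$-th release. Under the second population, the products

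$$\prod_i\lambda_i^\alpha\exp\big(-\alpha(\alpha-1)\|\Delta_i\|^2/(2\sigma_i^2)\big)$$

form a martingale of mean one. Hence $\mathbb E\prod_i\lambda_i^\alpha\le e^{\alpha(\alpha-1)\rho}$, which is $\rho$-zCDP. This is the argument of Feldman and Zrnic (2021). By our choice of $\rho$, the idealized protocol is $(\epsilon,\delta/2)$-DP.

**Clamping.** Each count has noise variance at most $4J_H^2/\rho$. The probability that the noise of some count exceeds $\Gamma$ in magnitude is at most $2H\exp(-\Gamma^2\rho/(8J_H^2))=\delta/8$. Outside this event, the real and idealized protocols have the same transcript. The real protocol is therefore private with parameters $\epsilon$ and $\delta/2+(1+e^\epsilon)\delta/8\le\delta$. ∎

## B Proof of Convergence Rate

If the run has not finished by tick $H$, extend it for the analysis. Deliver all outstanding updates, and then admit a fresh client of duration $1$ at every tick. Excess risk is nonnegative, so it suffices to bound the risk of the extended run.

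Let $\tilde F=F+G\,\mathrm{dist}(\cdot,W)$. This function is convex and $L$-Lipschitz, and $\tilde F(x)\ge F(\Pi_Wx)\ge F^*$. Clipping never changes an update. The mean update at $x$ is a subgradient $\bar g(x)$ of $\tilde F$.

Fix an epoch that starts from $w$. Write

$$r=\mathbb EF(w)-F^*,\qquad r_t=\mathbb E\tilde F(x_t)-F^*\ge0 .$$

We use repeatedly that $1\le\tau\le N$, $J\ge2$ and $Js^2d+N\tau L^2\le\Phi$.

The schedule of admissions and arrivals depends only on the population and the counter noise. In particular, it is independent of the other Gaussian draws and of the $\omega_t$.

### B.1 Accumulators

Let $g_t$ be the average update of the $K$ clients *admitted* during step $t$. All of these are computed at $x_t$, and $\|g_t\|\le L$. Write $g(I)=\sum_{t\in I}g_t$.

Let $b_t$ be the sum of the updates outstanding at the start of step $t$, divided by $K$. Then $b_{t+1}=b_t+g_t-u_t$. At most $M$ updates are outstanding, so $\|b_t\|\le\tau L$.

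For a block $I$ of level $j$, write the total Gaussian noise in $B_I$ as $a_j\xi_I$. Each $Y_{I^-}$ is used in only one $B_I$, so the $\xi_I$ are independent $\mathcal N(0,s^2\mathrm{Id})$ vectors. The vector $\xi_I$ has no effect before $I$ starts.

Let $t_j$ be the first step of $I_j(t)$. The interval $[t_j,t)$ is the disjoint union of the left siblings of those $I_i(t)$, $i<j$, that are right children. The definition of $c_i$ therefore gives

$$m_t=\sum_{j=1}^Ja_j^2\,u([t_j,t))+\sum_{j=0}^Ja_j\xi_{I_j(t)}. \tag{1}$$

Substitute $u([t_j,t))=g([t_j,t))+b_{t_j}-b_t$, and set

$$e_t=\sum_{j=1}^Ja_j^2(b_{t_j}-b_t),\qquad\text{so that }\|e_t\|\le4\tau L.$$

Step $t$ is then equivalent to three operations on the model $x$ and on one accumulator $q_I$ per block.

1. *Create.* For each block $I$ of level at least $1$ that starts at $t$, set $q_I=\xi_I$. Also set $q_{\{t\}}=\xi_{\{t\}}+e_t/a_0$.
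2. *Move.* Set $x\leftarrow x-\eta\omega_t\sum_{j=0}^Ja_jq_{I_j(t)}$. The sum equals $m_t$.
3. *Add.* Set $q_{I_j(t)}\leftarrow q_{I_j(t)}+a_jg_t$ for $j=0,\dots,J$.

Accumulators of completed blocks are kept and never change again.

**Lemma 1.** *Let $w^*$ minimize $F$ over $W$. For $0\le t<N$,*

$$r_t-r_{t-1}=-\eta\,\mathbb E\langle g_t,m_t\rangle,\qquad r_t\le\mathbb E\langle g_t,x_t-w^*\rangle .$$

*Proof.* The records before tick $k$ and the protocol's randomness determine whether $k$ is open, which step $t$ it belongs to, and that step's $x_t$ and $m_t$. The loss $f_k$ is independent of all of these. Summing over ticks, we may replace $g_t$ by $\bar g(x_t)$ in both expectations. The inequality now follows from convexity.

For the identity, let $\phi(a)=\tilde F(x_{t-1}-\eta am_t)$. This function is convex and Lipschitz, and $\phi'(a)=-\eta\langle\bar g(x_{t-1}-\eta am_t),m_t\rangle$ for almost every $a$. Integration by parts gives

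$$\int_0^\infty(\phi(a)-\phi(0))e^{-a}\,da=\int_0^\infty\phi'(a)e^{-a}\,da .$$

Since $\omega_t$ is independent of $(x_{t-1},m_t)$, the identity follows. ∎

### B.2 The energy–entropy inequality

Define $S_t=g([0,t))$ for $0\le t\le N$. Define $v_t=m_t-a_0\xi_{\{t\}}$ for $t<N$, and put $v_N=0$.

**Lemma 2.** *For $0\le t\le N$,*

$$\eta\,\mathbb E\big(\|S_t\|^2+\|v_t\|^2\big)\le20\,(r-r_{t-1}+9\eta\Phi).$$

*Proof.* Consider the moment just after *Create* in step $t$, or the end of the epoch if $t=N$. The model is $x_{t-1}$. Let $q$ be the concatenation of the $\nu$ accumulators created so far.

**Energy.** We track $\mathbb E[\tilde F(x)+\frac\eta2\|q\|^2]-F^*$. Initially it is at most $r+L\eta s\sqrt d$.

In step $i$, *Add* increases $\frac\eta2\|q\|^2$ by

$$\eta\langle g_i,m_i\rangle+\tfrac\eta2(4\tau+2)\|g_i\|^2 .$$

By Lemma 1, *Move* cancels the first term in expectation. The second term is at most $3\eta\tau L^2$.

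Creating an accumulator adds $\frac\eta2s^2d$. At level $0$ it adds at most a further $\eta\,\mathbb E\|e_i\|^2/(2a_0^2)\le2\eta\tau L^2$, because $\xi_{\{i\}}$ is independent of $e_i$. Summing these contributions,

$$r_{t-1}+\frac\eta2\big(\mathbb E\|q\|^2-\nu s^2d\big)\le r+\eta Ls\sqrt d+5\eta N\tau L^2. \tag{2}$$

**Entropy from below.** Condition on the population, the counter noise, the randomness of earlier epochs, and all the $\omega_i$. Then $w$ is fixed, and each $g_i$ is a fixed bounded measurable function of $x_i$. Each $e_i$ is a bounded function of $x_0,\dots,x_{i-1}$. The remaining randomness consists of the independent Gaussians $x_{-1}$ and $\xi_I$.

*Move* translates $x$ by a function of $q$, and *Add* translates $q$ by a function of $x$. Both are bijections, and both preserve Lebesgue measure by Fubini's theorem. They therefore preserve the differential entropy $h(x,q)$.

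Given all earlier Gaussians, a newly created accumulator is a translate of $\mathcal N(0,s^2\mathrm{Id})$. Conditioning cannot increase entropy, so by the chain rule each new accumulator adds at least $\frac d2\ln(2\pi es^2)$. Hence

$$h(x_{t-1},q)\ge\frac d2\ln(2\pi e\eta^2s^2)+\frac{\nu d}2\ln(2\pi es^2). \tag{3}$$

All these entropies are finite, since second moments are finite.

**Entropy from above.** Let $t'=\min\{t,N-1\}$, and put

$$P=q_{I_J(t')},\qquad Q=\sum_{j=1}^{J-1}a_jq_{I_j(t')} .$$

These are the components of $q$ along two orthonormal directions of $\mathbb R^\nu$. Let $\kappa=9N^2$, and let $\gamma$ be the following product Gaussian density. The model has law $\mathcal N(w,\kappa^2\eta^2s^2\mathrm{Id})$. The vector $q$ is centered, with variance $2s^2$ along $P$ and $Q$ and variance $s^2$ in all orthogonal directions.

Gibbs' inequality states that $h(x_{t-1},q)\le-\mathbb E\ln\gamma(x_{t-1},q)$. The right side equals

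$$\frac d2\ln(2\pi\kappa^2\eta^2s^2)+\frac{\mathbb E\|x_{t-1}-w\|^2}{2\kappa^2\eta^2s^2}+\frac{\nu d}2\ln(2\pi s^2)+d\ln2+\frac{\mathbb E\|q\|^2-\frac12\mathbb E(\|P\|^2+\|Q\|^2)}{2s^2}.$$

Combining this with (3) gives

$$\frac14\mathbb E(\|P\|^2+\|Q\|^2)\le\frac12\big(\mathbb E\|q\|^2-\nu s^2d\big)+s^2d\ln(2\kappa)+\frac{\mathbb E\|x_{t-1}-w\|^2}{2\kappa^2\eta^2}. \tag{4}$$

Inequality (4) is linear in the second moments, so it also holds after averaging over the conditioning.

**Combining the bounds.** By (1), $(\mathbb E\|m_i\|^2)^{1/2}\le s\sqrt{6Nd}+6NL$. Since $\mathbb E\omega_i^2=2$, the triangle inequality in $L^2$ gives

$$(\mathbb E\|x_{t-1}-w\|^2)^{1/2}\le9\eta N^2(s\sqrt d+L).$$

The last term of (4) is thus at most $s^2d+L^2$. Also $\ln(2\kappa)\le3J$ and $Ls\sqrt d\le(L^2+s^2d)/2$. Adding $\eta$ times (4) to (2) yields

$$\frac\eta4\mathbb E(\|P\|^2+\|Q\|^2)\le r-r_{t-1}+6\eta\Phi .$$

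Finally, $S_t=P-\xi_{[0,N)}$, and $v_t=P+Q+e_t$ for $t<N$. Therefore

$$\mathbb E(\|S_t\|^2+\|v_t\|^2)\le5\,\mathbb E(\|P\|^2+\|Q\|^2)+2s^2d+48\tau^2L^2 .$$

The last two terms sum to at most $48\Phi$, and the lemma follows. ∎

### B.3 Proof of Theorem 2

Put $\psi_N=D\sqrt\Phi/N$, so that $\eta\Phi=D^2/(\eta N^2)=\psi_N$.

**One epoch.** Define

$$\bar r=\frac1N\sum_{t=0}^{N-1}r_t,\qquad A=\frac1N\sum_{t=0}^{N-1}\mathbb E(\|S_t\|^2+\|v_t\|^2).$$

Jensen's inequality gives $r_{-1}\ge r$, and Lemma 2 at $t=N$ gives $r_{N-1}\le r+9\psi_N$. Hence $\frac1N\sum_{t=0}^{N-1}r_{t-1}\ge\bar r-9\psi_N$. Lemma 2 then implies

$$\eta A\le20(r-\bar r+18\psi_N),\qquad \eta\,\mathbb E\|S_N\|^2\le20(r+9\psi_N). \tag{5}$$

Let $y=x_{N-1}-w^*$. By Lemma 1 and summation by parts,

$$N\bar r\le\mathbb E\langle S_N,y\rangle+\eta\sum_{t=0}^{N-1}\mathbb E[\omega_t\langle S_t,m_t\rangle]\le\mathbb E\langle S_N,y\rangle+\frac{\eta NA}2 .$$

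The last step uses $\mathbb E[\omega_t\langle S_t,m_t\rangle]=\mathbb E\langle S_t,v_t\rangle$. This holds because $\omega_t$ is independent of $(S_t,m_t)$ and $\xi_{\{t\}}$ is independent of $S_t$.

Next, decompose

$$y=(w-w^*)+\Big(x_{-1}-w-\eta a_0\sum_t\omega_t\xi_{\{t\}}\Big)-\eta\sum_t\omega_tv_t .$$

The middle term has second moment $\eta^2s^2d(1+8\tau N)\le9\eta^2N^2\Phi$. The last term has second moment at most $2\eta^2N^2A$. Thus

$$\mathbb E\|y\|^2\le3D^2+27\eta^2N^2\Phi+6\eta^2N^2A .$$

Apply the inequality $\langle S_N,y\rangle/N\le\eta\|S_N\|^2/40+10\|y\|^2/(\eta N^2)$, and then (5):

$$\bar r\le\frac r2+305\psi_N+60.5\,\eta A\le\frac r2+1210(r-\bar r)+22085\,\psi_N .$$

Rearranging,

$$\bar r\le\Big(1-\frac1{2422}\Big)r+19\psi_N. \tag{6}$$

By convexity and $F(\Pi_Wx)\le\tilde F(x)$, the point returned by the epoch has expected excess risk at most $\bar r$.

**All epochs.** By (6), the $c_\star$ epochs of length $N$ turn a risk $r$ into at most $r/4+C_0\psi_N$, where $C_0=19\cdot2422$.

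The first length satisfies $N\le4\tau$, so $\psi_N\ge DL\sqrt{\tau/N}\ge GD$, which bounds the initial risk. Moreover, $\psi_{N/2}\le2\psi_N$. By induction, the risk after the epochs of length $N$ is at most

$$2C_0\psi_N=2C_0DL\sqrt{\frac{16J_n^3d}{\rho(NK)^2}+\frac{\max\{M,K\}}{NK}} .$$

The last length satisfies $NK>n/(4c_\star)$, which gives the theorem. If no epoch is run, then $\max\{M,K\}>n/(8c_\star)$, and the trivial bound $GD$ suffices. ∎

## C Proofs of the Lower Bounds

### C.1 Lanes

**Lemma 3.** *Fix separated durations. If no tick is empty, greedy admission accepts exactly the lanes $1,\dots,M$. If one tick $j\le M$ is emptied, it accepts exactly the lanes in $\{1,\dots,M+1\}\setminus\{j\}$.*

*Proof.* Disjointness implies $i+\ell_i>M+1$ for all $i\le M+1$. The first $M$ nonempty ticks are therefore admitted before anyone finishes. From then on, each of their lanes holds one slot. By disjointness, at most one client finishes at any tick. The gate opens exactly at such a tick, which is the next point of the finishing client's lane. ∎

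**Proof of Proposition 1.** Give lane $M$ the loss $G\langle e_1,w\rangle$, give lane $M+1$ its negative, and give all other ticks the zero loss. Each lane has $R=n/M$ clients. By Lemma 3, emptying tick $M$ changes the sum of updates from $RGe_1$ to $-RGe_1$. The Gaussian tail bound gives the error of the test. ∎

**Lemma 4.** *In the setting of Theorem 3, let $X$ and $X'$ have no empty ticks and differ only in the losses of one lane $j\le M$. Then the outputs on $X$ and $X'$ are $(2\epsilon,(1+e^\epsilon)\delta)$-indistinguishable.*

*Proof.* Empty tick $j$ in both populations, obtaining $X_\bot$ and $X'_\bot$. By Lemma 3, no client of lane $j$ is admitted in either. The learner thus receives the same input from $X_\bot$ and $X'_\bot$. Apply privacy to the pair $(X,X_\bot)$ and to the pair $(X'_\bot,X')$. ∎

### C.2 Proofs of Theorem 3 and Theorem 4(a)

Rescale so that $W$ is the unit ball and $G=1$. For a parameter $\mu\ge1$, draw the coordinates of $\theta\in[-1,1]^d$ independently, with density proportional to $(1-\theta_i^2)^{\mu/2-1}$. Given $\theta$, let the vectors $y_k\in\{\pm1\}^d$ be independent, with independent coordinates and mean $\theta$. Set $f_k(w)=-\langle y_k,w\rangle/\sqrt d$, and let $\mathcal A$ be the set of admitted ticks.

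**Lemma 5.** *Suppose that $\mathbb E\sum_{k\in\mathcal A}\langle\hat w,y_k-\theta\rangle\le\Xi$ for every $\mu\ge1$. Then, for some $\theta$, the expected excess risk is at least $\min\{1,\sqrt d/\Xi\}/24$.*

*Proof.* Admission decisions use only earlier admitted records and the protocol's randomness. Given these records and this randomness, Beta–Bernoulli conjugacy shows that $\theta$ has posterior mean $\sum_{k\in\mathcal A}y_k/(|\mathcal A|+\mu)$. Therefore

$$\mu\,\mathbb E\langle\hat w,\theta\rangle=\mathbb E\sum_{k\in\mathcal A}\langle\hat w,y_k-\theta\rangle\le\Xi .$$

The prior satisfies $\mathbb E\|\theta\|^2=d/(\mu+1)$ and $\mathbb E\|\theta\|^4\le3(\mathbb E\|\theta\|^2)^2$. Hölder's inequality then gives $\mathbb E\|\theta\|\ge\sqrt{d/(6\mu)}$. The average excess risk is thus

$$\frac{\mathbb E\|\theta\|-\mathbb E\langle\hat w,\theta\rangle}{\sqrt d}\ge\frac1{\sqrt{6\mu}}-\frac{\Xi}{\mu\sqrt d}.$$

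For $\mu=\max\{1,24\Xi^2/d\}$, this is at least $1/\sqrt{24\mu}$. ∎

We also use the following inequality. If $U,U'$ are $(\epsilon',\delta')$-indistinguishable and $|\phi|\le B$, then treating the positive and negative parts of $\phi$ separately gives

$$\mathbb E\phi(U)\le\mathbb E\phi(U')+(e^{\epsilon'}-1)\mathbb E|\phi(U')|+2\delta'B. \tag{7}$$

**Theorem 3.** Let lane $j\le M$ have $R_j$ points, and let $T_j$ be the sum of $y_k-\theta$ over this lane. Let $\hat w'$ be the output after the lane's losses are resampled. Given $\theta$, the vector $T_j$ is centered, is independent of $\hat w'$, and has covariance at most $R_j\mathrm{Id}$. Hence

$$\mathbb E\langle\hat w',T_j\rangle=0,\qquad\mathbb E|\langle\hat w',T_j\rangle|\le\sqrt{R_j},\qquad\mathbb E\|T_j\|\le\sqrt{R_jd}.$$

Apply Lemma 4 and (7) conditionally on $\theta$ and both populations, and then average:

$$\mathbb E\langle\hat w,T_j\rangle\le\big(e^{2\epsilon}-1+2(1+e^\epsilon)\delta\sqrt d\big)\sqrt{R_j}\le14\epsilon\sqrt{R_j}.$$

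Since $\sum_{j\le M}\sqrt{R_j}\le\sqrt{nM}$, Lemma 5 applies with $\Xi=14\epsilon\sqrt{nM}$. ∎

**Theorem 4(a).** The gate is part of the transcript, so we may apply (7) to $\phi=\mathbf 1\{k\in\mathcal A\}\langle\hat w,y_k-\theta\rangle$, resampling only $y_k$. The same calculation gives

$$\mathbb E\phi\le(e^\epsilon-1)\Pr[k\in\mathcal A]+2\delta\sqrt d .$$

Sum over $k$ and use $|\mathcal A|\le n$. Lemma 5 then applies with $\Xi=4\epsilon n$. ∎

### C.3 Proof of Theorem 4(b)

Rescale so that $W$ is the unit ball and $G=2$. Let $m=R+1$ and $\beta=1/(8m^{3/2})$. Draw $V_1,\dots,V_m$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and define

$$f^{(j)}(w)=\max\Big\{\max_{i\le j}\big(\langle V_i,w\rangle-i\beta\big),\ 2\|w\|-3\Big\}.$$

Every client has loss $f^{(m)}$ and returns the gradient of the first maximizing term.

Call the clients admitted during ticks $(j-1)\Lambda+1,\dots,j\Lambda$ generation $j$. Their query points depend only on answers from earlier generations. Consider a modified run in which generation $j$ answers according to $f^{(j)}$. In that run, the queries of generation $j$ are independent of $V_j,\dots,V_m$, and the output is independent of $V_m$.

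For fixed $w$ with $\|w\|\le3$, Hoeffding's inequality gives $\Pr[|\langle V_i,w\rangle|\ge\beta/2]\le2e^{-d\beta^2/72}$. Since $d\ge CR^3\ln(2n)$, a union bound shows that with probability at least $1/2$, all of the following are below $\beta/2$:

- $|\langle V_i,w\rangle|$, for every generation-$j$ query $w$ with $\|w\|\le3$ and every $i\ge j$;
- $|\langle V_m,\hat w\rangle|$;
- $|\langle V_i,V_{i'}\rangle|$, for all $i\ne i'$.

On this event, the terms $i>j$ lie strictly below term $j$ at each such query. At queries of norm above $3$, the norm term is strictly largest. The modified run therefore coincides with the real run, and

$$f^{(m)}(\hat w)\ge-(m+\tfrac12)\beta\ge-\frac3{16\sqrt m}.$$

On the same event, $-\sum_iV_i/\sqrt{2m}$ lies in $W$ and has loss at most $-15/(16\sqrt{2m})$. The expected excess risk is at least $1/(5\sqrt m)$, which is of order $\sqrt{M/n}$. ∎

### C.4 Proof of Theorem 4(c)

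Let $X$ have a client of duration $H$ at every tick. Let $X'$ be $X$ with its first $m=\Gamma'+1$ ticks emptied. Let $E$ be the event that the gate is open at all of the ticks $1,\dots,M+1$.

Under $X$, the concurrency limit makes $E$ impossible. Under $X'$, we have $O_k\le M-\Gamma'-1$ at each of these ticks, so $E$ is certain. Applying Definition 1 $m$ times gives

$$1\le\delta\,\frac{e^{m\epsilon}-1}{e^\epsilon-1}.$$

Hence $m\ge\epsilon^{-1}\ln(\epsilon/\delta)$. ∎
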